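\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bbm}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb E}
\newcommand{\id}{\mathbbm 1}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\hel}{\mathsf h}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\eps}{\varepsilon}

\title{Seed Length of Privacy Amplification under the Sandwiched R\'enyi Divergence: Quantum versus Classical Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
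Li, Qiu and Zhang determined the reliability function of privacy amplification with a completely random hash function, under the sandwiched R\'enyi divergence of order $\alpha\ge2$, and found a mixed-order divergence in it. We ask how many random bits the hash function needs. Consider $n$-bit sources with $H_\infty(X|E)\ge n-\Delta$, a key of $m$ bits and a sufficiently small error $\eps=2^{-L}$. For every $\alpha>1$ and $\Delta\ge\alpha(m+L)$, we prove that every hash family secure against quantum side information has a seed of at least $\log\Delta+(\alpha-1)m+\alpha L$ bits, up to an additive $\log(m+L)+O_\alpha(1)$. This length is attained for every $\alpha>1$ when $n$ is large enough in terms of $\Delta$, $m$ and $L$. For $\alpha\ge2$ and $L\ge m$ it is attained as soon as the entropy exceeds $(\alpha-1)m+L+O_\alpha(1)$. Against classical side information, given enough entropy, the coefficient of $L$ is $1$ instead of $\alpha$. For large $n$ we also determine the optimal length for all smaller $\Delta$, to the same accuracy. As a consequence, for $\alpha\ge2$ and on an explicit range of rates, the worst-case reliability function at a given seed rate is exactly $1/\alpha$ times its classical value.
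\end{abstract}

\section{Introduction}\label{sec:intro}

Privacy amplification turns a string $X$, about which an adversary holds a quantum system $E$, into a key that is nearly uniform and independent of $E$. One applies a hash function chosen by a public random seed. A strong way to measure the quality of the key is the sandwiched R\'enyi divergence \cite{MDSFT,WWY} of order $\alpha>1$,
\[
D_\alpha(\rho\|\sigma)=\frac1{\alpha-1}\log\Tr\Big(\sigma^{\frac{1-\alpha}{2\alpha}}\rho\,\sigma^{\frac{1-\alpha}{2\alpha}}\Big)^{\alpha},
\]
between the real and the ideal state. Li, Qiu and Zhang \cite{LQZ} computed the exact decay rate of this quantity for $\alpha\ge2$ when the hash function is completely random. They showed that the quadratic fluctuations of the key are governed by the mixed-order divergence
\[
D_2^{(\alpha)}(\rho\|\sigma)=\log\Tr\rho\,\sigma^{\frac{1-\alpha}{\alpha}}\rho\,\sigma^{-\frac1\alpha}.
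\]
On commuting states this is the collision divergence, whatever the value of $\alpha$.

At first sight this noncommutative effect costs nothing in the worst case. By the one-shot bounds of \cite{LQZ}, a random function that extracts $m$ bits from a source of entropy $k\ge m$ has worst-case error of order $2^{m-k}$, for quantum and for classical side information alike. A random function, however, has an exponentially long seed. The analysis uses the fact that it cancels exactly the cross terms
\begin{equation}\label{eq:cross}
\Tr\rho_x\,\rho_E^{\frac{1-\alpha}{\alpha}}\rho_y\,\rho_E^{-\frac1\alpha},\qquad x\ne y,
\end{equation}
where $\rho_x$ is the unnormalized state of $E$ given $X=x$. A family with a short seed cancels them only approximately. Classically the terms \eqref{eq:cross} are nonnegative and sum to at most one, so small errors in their coefficients are harmless. For quantum states and $\alpha\neq2$ they need not be nonnegative. This suggests the question studied here.

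\begin{quote}
How long a seed does privacy amplification need under $D_\alpha$? Does the mixed-order term make it longer against a quantum adversary than against a classical one?
\end{quote}

The answer to the second question is yes, for every $\alpha>1$. Throughout, the source has $n$ bits and satisfies $H_\infty(X|E)\ge k=n-\Delta$, the key has $m$ bits, and the divergence must be at most $\eps=2^{-L}$, where $\eps$ is below a constant depending on $\alpha$. Put
\begin{equation}\label{eq:ell}
\ell_\alpha:=\log\Delta+L+(\alpha-1)\mu,\qquad
\mu:=\max\Big\{\min\{\Delta,m\},\ \min\{\Delta/\alpha,\ m+L\}\Big\}.
\end{equation}
We prove the following.

\begin{enumerate}
\item A reverse Pinsker inequality (Sect.~\ref{sec:tools}). For $\alpha>1$ and $\rho\le K\sigma$, we bound $D_\alpha(\rho\|\sigma)$ in terms of $K$, the Hellinger distance and the Petz $\chi^2$-divergence, with no dependence on the dimension. The bound has a term that is not needed for commuting states. See Theorem~\ref{thm:pinsker}.

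\item A general converse, and the optimal seed for sources of high entropy (Sect.~\ref{sec:high}). For every $\alpha>1$ and every $n$, each hash family needs at least $\ell_\alpha-\log(m+L)-O_\alpha(1)$ bits of seed. If $n\ge C_\alpha\Delta(m+L+\log\Delta)$, an explicit family needs only $\ell_\alpha+O_\alpha(1)$ bits. See Theorem~\ref{thm:high}. For such $n$, and up to logarithmic terms, the optimal lengths are as follows.
\[
\begin{array}{c|c|c}
\text{entropy deficiency}&\text{classical }E&\text{quantum }E\\ \hline
\Delta\le m&(\alpha-1)\Delta+L&(\alpha-1)\Delta+L\\
m\le\Delta\le\alpha m&(\alpha-1)m+L&(\alpha-1)m+L\\
\alpha m\le\Delta\le\alpha(m+L)&(\alpha-1)m+L&(1-1/\alpha)\Delta+L\\
\Delta\ge\alpha(m+L)&(\alpha-1)m+L&(\alpha-1)m+\alpha L
\end{array}
\]

\item The optimal seed at every entropy rate (Sect.~\ref{sec:any}). Let $\alpha\ge2$ and $\Delta\ge\alpha(m+L)$. If $L\ge m$ or $\alpha=2$, then $\ell_\alpha+O_\alpha(1)$ bits suffice whenever $k\ge(\alpha-1)m+L+O_\alpha(1)$. If $D_2^{(\alpha)}$ itself is the criterion, the same length is optimal, to the same accuracy, for all $m$ and all $k\ge m+L+O_\alpha(1)$. See Theorem~\ref{thm:any}. For $D_\alpha$, key rate $R$ and seed rate $\Sigma$ in the range of Corollary~\ref{cor:rate}, the worst-case reliability function is
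\[
\frac{\Sigma-(\alpha-1)R}{\alpha}\quad\text{for quantum }E,\qquad \Sigma-(\alpha-1)R\quad\text{for classical }E.
\]
\end{enumerate}

The parameter $\alpha$ in $D_2^{(\alpha)}$, which classical states do not see, therefore has a concrete meaning. In the regime of the third result, it is the number of seed bits that one must pay to halve the error.

\emph{Prior works.} In total variation, the optimal seed length of classical extractors is $\log(n-k)+2\log(1/\eps)+O(1)$ \cite{RT}. Agrawal \cite{Agrawal} found the optimal length for relative entropy, and showed that R\'enyi orders above one require a seed of linear length. Pathegama and Barg \cite{PB1,PB2} proved classical R\'enyi guarantees for linear and for higher-order universal hashing. We use classical bounds only for comparison.

Against quantum side information, short seeds have mainly been studied in trace distance \cite{KT,TSSR,DPVR,ChengWu}. A particular extractor can fail against a quantum adversary \cite{GKKRW}, and general bounds on the loss appear in \cite{BFS}. Such an example does not show that the \emph{best} family needs a longer seed. Spectral extractors need long seeds \cite{BFSS}, but they do so already without side information. The closest achievability result is the leftover hash lemma for almost universal families of Tomamichel, Schaffner, Smith and Renner \cite{TSSR}; see also \cite{TRT}. Their collision calculation is the case $\alpha=2$ of our Theorem~\ref{thm:lhl}. The recent exact exponents in \cite{LQZ,RC,CGLQ} concern random binning or universal families and do not restrict the seed. We know of no earlier seed lower bound for the sandwiched criterion that exceeds the classical one.

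Two ideas in our proofs come from elsewhere. The state used in the converse is a superposition of two adjacent Hamming spheres. It is modelled on the test functions in Fourier-analytic proofs of the linear programming bound for codes \cite{NS}. The use of high moments and of limited independence \emph{across seeds} is the method of Raz \cite{Raz}, and matrix-valued moment inequalities were applied to quantum encodings in \cite{BRW}.

Section~\ref{sec:pre} fixes the notation and Sect.~\ref{sec:tools} proves the matrix inequalities. Sections~\ref{sec:high} and~\ref{sec:any} contain the main theorems and their proofs. Section~\ref{sec:dis} lists the cases left open.

\section{Preliminaries}\label{sec:pre}

\subsection{Basic Notation}

Hilbert spaces are finite-dimensional, $\norm{\cdot}_p$ is the Schatten norm, and $\log$ has base $2$. The maximally mixed state of a register $Z$ is $\pi_Z$. The order $\alpha>1$ is finite, and
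\[
\beta:=1-\frac1\alpha .
\]
The positive constants $c_\alpha$ and $C_\alpha$ depend only on $\alpha$ and may change from line to line.

For a state $\rho$ and $\sigma>0$, write
\[
Q_\alpha(\rho\|\sigma):=\norm{\sigma^{-\beta/2}\rho\,\sigma^{-\beta/2}}_\alpha^\alpha,\qquad
Q_2^{(\alpha)}(\rho\|\sigma):=\Tr\rho\,\sigma^{-\beta}\rho\,\sigma^{\beta-1}.
\]
Neither quantity increases under quantum channels; see \cite{Beigi,FL} and \cite[Proposition~2]{LQZ}. In particular both are at least $1$ when $\sigma$ is a state, and then $Q_2^{(\alpha)}-1$ is one of the $\chi^2$-divergences of \cite{Temme}. For two states we also use
\[
\hel(\rho,\sigma):=\norm{\rho^{1/2}-\sigma^{1/2}}_2^2,\qquad
\chi(\rho\|\sigma):=\norm{\sigma^{-1/2}(\rho-\sigma)}_2^2=\Tr\rho\,\sigma^{-1}\rho-1 .
\]
If $0\le A\le K\sigma$, then $\norm{\sigma^{-1/2}A^{1/2}}_\infty^2\le K$, and hence
\begin{equation}\label{eq:dom}
\Tr A\sigma^{-1}A\le K\Tr A .
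\end{equation}

\subsection{Sources}

A classical-quantum (C-Q) state is written $\rho_{XE}=\sum_x|x\rangle\langle x|\otimes\rho_x$ with $x\in\{0,1\}^n$, where $\rho_x\ge0$ includes the probability of $x$. We restrict $E$ to the support of $\rho_E=\sum_x\rho_x$. As in \cite{LQZ},
\[
H_\alpha(X|E):=-D_\alpha(\rho_{XE}\|\id_X\otimes\rho_E),\qquad
H_2^{(\alpha)}(X|E):=-D_2^{(\alpha)}(\rho_{XE}\|\id_X\otimes\rho_E).
\]
The state is a \emph{$k$-source} if $H_\infty(X|E)\ge k$, that is,
\[
\rho_x\le2^{-k}\rho_E\qquad\text{for all }x.
\]
It is \emph{classical} if the operators $\rho_x$ commute. The entropy $H_\infty$ is at most every $H_\alpha$, and at most the usual conditional min-entropy. A seed lower bound for $k$-sources therefore holds for the classes defined by those entropies too. For $\alpha\ge2$ we have \cite[Corollary~5]{LQZ}
\begin{equation}\label{eq:order}
H_\alpha(X|E)\le H_2^{(\alpha)}(X|E)\le H_2(X|E).
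\end{equation}

\section{Mathematical Tools and a Reverse Pinsker Estimate}\label{sec:tools}

The first tool is a counterpart of \cite[Lemma~8]{LQZ} in which the perturbation need not be self-adjoint. We deduce it from a theorem of Hein\"avaara.

\begin{lemma}\label{lem:taylor}
Let $q>2$ and $B>0$, and let $H$ be any matrix of the same size. With a constant $C_q$ depending only on $q$,
\[
\norm{B+H}_q^q\le\norm B_q^q+q\operatorname{Re}\Tr B^{q-1}H
+C_q\Big(\norm{B^{q/2-1}H}_2^2+\norm{HB^{q/2-1}}_2^2+\norm H_q^q\Big).
\]
\end{lemma}

\begin{proof}
Put $\widetilde B=\left(\begin{smallmatrix}0&B\\B&0\end{smallmatrix}\right)$ and $\widetilde H=\left(\begin{smallmatrix}0&H\\H^*&0\end{smallmatrix}\right)$. For real $y$ let
\[
\phi(y):=\Tr|\widetilde B+y\widetilde H|^q=2\norm{B+yH}_q^q .
\]
By Lemma~\ref{lem:hein}, $\phi(y)=\int|u+yv|^q\,d\nu$ for some real $u,v\in L_q(\nu)$ with $\int|v|^q\,d\nu=2\norm H_q^q$. Integrating the scalar inequality
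\[
|u+v|^q\le|u|^q+q|u|^{q-2}uv+C_q\big(|u|^{q-2}v^2+|v|^q\big)
\]
and differentiating under the integral sign, we obtain
\[
\phi(1)\le\phi(0)+\phi'(0)+C_q\big(\phi''(0)+2\norm H_q^q\big).
\]
Now compute the derivatives on the matrix side. First, $\phi'(0)=2q\operatorname{Re}\Tr B^{q-1}H$. Next let $g(y)=|y|^q$ and work in an eigenbasis of $\widetilde B$, with eigenvalues $\lambda_i$. Then
\[
\phi''(0)=\sum_{i,j}|\widetilde H_{ij}|^2\,\frac{g'(\lambda_i)-g'(\lambda_j)}{\lambda_i-\lambda_j}
\le q(q-1)\sum_{i,j}|\widetilde H_{ij}|^2\big(|\lambda_i|^{q-2}+|\lambda_j|^{q-2}\big),
\]
where the quotient means $g''(\lambda_i)$ if $\lambda_i=\lambda_j$. The last sum is $2\Tr\widetilde H^2|\widetilde B|^{q-2}$. Since $|\widetilde B|=B\oplus B$ and $\widetilde H^2=HH^*\oplus H^*H$, the lemma follows.
\end{proof}

Applying the lemma to square roots of states, with $q=2\alpha$, covers all orders $\alpha>1$ at once.

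\begin{theorem}[Reverse Pinsker inequality]\label{thm:pinsker}
Let $\alpha>1$, and let $\rho$ and $\sigma>0$ be states with $\rho\le K\sigma$. Write $\hel=\hel(\rho,\sigma)$ and $\chi=\chi(\rho\|\sigma)$. Then
\begin{equation}\label{eq:pinsker}
Q_\alpha(\rho\|\sigma)-1\le C_\alpha\Big(K^{\alpha-1}\hel+\hel^{1/\alpha}\chi^{\beta}\Big).
\end{equation}
If $\rho$ and $\sigma$ commute, the second term may be omitted.
\end{theorem}

\begin{proof}
Put $q=2\alpha$, $\Gamma=\rho^{1/2}-\sigma^{1/2}$, $B=\sigma^{1/q}$ and $H=\sigma^{-\beta/2}\Gamma$. Since $\frac1q+\frac\beta2=\frac12$,
\[
Q_\alpha(\rho\|\sigma)=\norm{\sigma^{-\beta/2}\rho^{1/2}}_q^q=\norm{B+H}_q^q,\qquad B^{q/2-1}=\sigma^{\beta/2}.
\]
We bound the terms in Lemma~\ref{lem:taylor}. We have $\norm B_q^q=1$ and $\Tr B^{q-1}H=\Tr\sigma^{1/2}\Gamma=-\hel/2\le0$. Also $\norm{B^{q/2-1}H}_2^2=\hel$.

For the last term, note that $K\ge1$ and $\norm{\sigma^{-1/2}\Gamma}_\infty\le\sqrt K+1\le2\sqrt K$. Apply Lemma~\ref{lem:interp} to $z\mapsto\sigma^{-z/2}\Gamma$ with $p_0=2$, $p_1=\infty$ and $\theta=\beta$. This gives
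\[
\norm H_q^q\le(4K)^{\alpha-1}\hel .
\]

It remains to bound $\norm{HB^{q/2-1}}_2^2$. In an eigenbasis of $\sigma$, with eigenvalues $\lambda_i$, H\"older's inequality gives
\begin{equation}\label{eq:twist}
\norm{\sigma^{-\beta/2}\Gamma\sigma^{\beta/2}}_2^2=\sum_{i,j}|\Gamma_{ij}|^2\Big(\frac{\lambda_j}{\lambda_i}\Big)^\beta
\le\hel^{1/\alpha}\norm{\sigma^{-1/2}\Gamma\sigma^{1/2}}_2^{2\beta}.
\end{equation}
From $\rho-\sigma=\rho^{1/2}\Gamma+\Gamma\sigma^{1/2}$ we get
\[
\norm{\sigma^{-1/2}\Gamma\sigma^{1/2}}_2\le\norm{\sigma^{-1/2}(\rho-\sigma)}_2+\norm{\sigma^{-1/2}\rho^{1/2}}_\infty\norm\Gamma_2\le\sqrt\chi+\sqrt{K\hel}.
\]
So \eqref{eq:twist} is at most $2\hel^{1/\alpha}\chi^\beta+2K^\beta\hel$. Since $\beta\le\alpha-1$, this proves \eqref{eq:pinsker}. If $\rho$ and $\sigma$ commute, the left side of \eqref{eq:twist} equals $\hel$.
\end{proof}

We will detect the Hellinger distance with an observable built from the Fuchs--Caves measurement \cite{FC}.

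\begin{lemma}\label{lem:test}
For states $\rho$ and $\sigma>0$, the algebra they generate contains a self-adjoint $O$ with $\norm O_\infty\le1$ and
\[
\Tr O(\rho-\sigma)\ge\max\big\{\Tr\sigma O^2,\ \tfrac12\hel(\rho,\sigma)\big\}.
\]
\end{lemma}

\begin{proof}
Let $T=\sigma^{-1/2}(\sigma^{1/2}\rho\,\sigma^{1/2})^{1/2}\sigma^{-1/2}\ge0$. Then $T\sigma T=\rho$ and $\Tr\sigma T=F:=\norm{\rho^{1/2}\sigma^{1/2}}_1$. Take $O=(T^2-\id)(T^2+\id)^{-1}$, so that
\[
\Tr O(\rho-\sigma)=\Tr\sigma\,(T^2-\id)^2(T^2+\id)^{-1}.
\]
This is at least $\Tr\sigma O^2$. It is also at least $\Tr\sigma(T-\id)^2=2-2F$, because $(T+\id)^2\ge T^2+\id$. Finally, H\"older's inequality gives $F\le\norm{\rho^{1/4}\sigma^{1/4}}_2$, and so $\hel(\rho,\sigma)\le2-2F^2\le2(2-2F)$.
\end{proof}

The last tool bounds the operator norm of a matrix moment. For Gaussian sums such bounds go back to Buchholz \cite{Buchholz}. The proof below is the usual splitting into creation, annihilation and preservation parts.

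\begin{lemma}\label{lem:moment}
Let $Y_1,\dots,Y_S$ be independent, finitely supported, self-adjoint random matrices. Suppose that $\E Y_s=0$, $\norm{Y_s}_\infty\le a$ and $\sum_s\E Y_s^2\le v\id$. Then for every even $t\ge2$,
\[
\Big\|\E\Big(\sum_sY_s\Big)^t\Big\|_\infty\le\Big(\sqrt{2tv}+\frac{ta}2\Big)^t .
\]
\end{lemma}

\begin{proof}
Let $Y=\sum_sY_s$ act by multiplication on the $L_2$ space of vector-valued functions of $(Y_1,\dots,Y_S)$. Let $E_s$ be the orthogonal projection that averages over the $s$-th variable, and put $P_s=\id-E_s$. Let $\mathcal K_j$ be the span of the functions that depend on at most $j$ variables. The projections $P_s$ commute, and $\mathcal K_j$ lies in the spectral subspace of $\sum_sP_s$ for $[0,j]$. Hence
\[
\sum_s\norm{P_sf}^2\le j\norm f^2\quad(f\in\mathcal K_j),\qquad Y\mathcal K_j\subseteq\mathcal K_{j+1}.
\]
The constant positive matrix $\E Y_s^2$ commutes with $E_s$, so
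\[
\sum_s\norm{Y_sE_sf}^2=\sum_s\langle E_sf,(\E Y_s^2)E_sf\rangle\le\sum_s\langle f,(\E Y_s^2)f\rangle\le v\norm f^2 .
\]
Since $E_sY_sE_s=0$,
\[
\langle g,Yf\rangle=\sum_s\Big(\langle P_sg,Y_sE_sf\rangle+\langle Y_sE_sg,P_sf\rangle+\langle P_sg,Y_sP_sf\rangle\Big).
\]
For $f,g\in\mathcal K_{t/2}$, the Cauchy--Schwarz inequality now gives $|\langle g,Yf\rangle|\le(\sqrt{2tv}+ta/2)\norm f\norm g$. Let $\xi$ be a constant unit vector. Taking $f=Y^j\xi$ and $g=Y^{j+1}\xi$ for $0\le j<t/2$, we find
\[
\langle\xi,(\E Y^t)\xi\rangle=\norm{Y^{t/2}\xi}^2\le(\sqrt{2tv}+ta/2)^t.\qedhere
\]
\end{proof}

\section{Optimal Seed Length for Sources of High Entropy}\label{sec:high}

In this section we prove a converse that holds for all $n$, and match it when $n$ is large. Both results hold for every order $\alpha>1$.

\subsection{Problem Statement and Main Result}

A \emph{hash family} with seed length $d$ is a list $\cF=(f_1,\dots,f_S)$ of $S=2^d$ arbitrary functions from $\{0,1\}^n$ to $\{0,1\}^m$. Put $M=2^m$. The seed $s$ is uniform and independent of the source. It produces the state
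\[
\rho^s_{ZE}=\sum_z|z\rangle\langle z|\otimes\rho^s_z,\qquad\rho^s_z=\sum_{x:f_s(x)=z}\rho_x .
\]
We use the security criterion of \cite{LQZ},
\[
\cD_\alpha(\cF,\rho):=\frac1{\alpha-1}\log\big(1+\cE_\alpha(\cF,\rho)\big),\qquad
\cE_\alpha(\cF,\rho):=\E_s\,Q_\alpha(\rho^s_{ZE}\|\pi_Z\otimes\rho_E)-1 .
\]
This is the sandwiched divergence between the real and ideal joint states of key, side information and seed. Always $\cD_\alpha\le C_\alpha\cE_\alpha$. Conversely, $\cD_\alpha\le\eps\le1$ implies $\cE_\alpha\le2^{\alpha-1}\eps$.

Let $d_\alpha(n,k,m,\eps)$ be the least seed length of a family with $\cD_\alpha(\cF,\rho)\le\eps$ for all $k$-sources $\rho$, or $+\infty$ if there is no such family. Define $d^{\rm cl}_\alpha$ in the same way with classical $k$-sources. We take $m\ge1$ and $0\le k<n$ to be integers, and recall that $\Delta=n-k$ and $L=\log(1/\eps)$.

\begin{theorem}\label{thm:high}
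For every $\alpha>1$ there are constants $\eps_\alpha\in(0,\frac12]$ and $C_\alpha$ such that the following holds for $0<\eps\le\eps_\alpha$, with $\ell_\alpha$ as in \eqref{eq:ell}.
\begin{enumerate}
\item[(i)] For all $n$, $k$ and $m$,
\[
d_\alpha(n,k,m,\eps)\ge\ell_\alpha-\log(m+L)-C_\alpha .
\]
\item[(ii)] If $n\ge C_\alpha(\Delta+m+L)$, then an explicit family gives
\[
d_\alpha(n,k,m,\eps)\le\ell_\alpha+C_\alpha+C_\alpha\frac\Delta n\,(m+L+\log\Delta).
\]
\end{enumerate}
\end{theorem}

\subsection{The converse}

The adversary stores a weak coherent trace of many hash values at once. The excited levels that carry one of these values have small probability, and the negative power of $\rho_E$ amplifies their coherence with the ground level.

\begin{proposition}\label{prop:attack}
Let $\alpha>1$ and $u_\alpha:=128^{-1/\beta}$. Let $\cF$ be any hash family, and let $w\ge1$ and $1\le r\le S$ be integers with $u:=w/r\le u_\alpha$. Put
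\[
\Lambda:=\binom r{w-1}(M-1)^{w-1}+\binom rw(M-1)^w\le\Big(\frac{2erM}w\Big)^w .
\]
There is a C-Q state with $X$ uniform, $\dim E=\Lambda$ and $H_\infty(X|E)\ge n-\log(2\Lambda)$, such that for \emph{every} $s\le r$,
\begin{equation}\label{eq:attack}
Q_\alpha(\rho^s_{ZE}\|\pi_Z\otimes\rho_E)\ge1+\frac1{128}\big(uM^{\alpha-1}\big)^{1/\alpha}.
\end{equation}
The same inequality holds for $Q_2^{(\alpha)}$.
\end{proposition}

\begin{proof}
Index a basis of $\mathbb C^M$ by $j\in\{0,1\}^m$, and let $\Theta_z|j\rangle=(-1)^{z\cdot j}|j\rangle$. The weight of a basis vector $|j_1\cdots j_r\rangle$ of $(\mathbb C^M)^{\otimes r}$ is the number of nonzero $j_i$. Let $E$ be spanned by the basis vectors of weight $w-1$ or $w$. Its dimension is $\Lambda$, and the stated bound follows from $\Lambda\le\binom{r+1}wM^w$.

Let $\psi_i$ be the uniform superposition of the basis vectors of weight $i$, and put
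\[
\psi=\frac{\psi_{w-1}+\psi_w}{\sqrt2},\qquad
\Omega=\frac12|\psi\rangle\langle\psi|+\frac{\id_E}{2\Lambda},\qquad
\rho_x=2^{-n}\,\Theta(x)\,\Omega\,\Theta(x),
\]
where $\Theta(x)=\Theta_{f_1(x)}\otimes\dots\otimes\Theta_{f_r(x)}$. This unitary is diagonal, so it preserves $E$. We have $\rho_x\le2^{-n}\id_E$ and $\rho_E\ge\id_E/(2\Lambda)$, which gives the entropy bound.

Let $\omega$ be the marginal of $\Omega$ on one tensor factor, and let $\sigma$ be its diagonal part. Fix $s\le r$. Consider the channel that reads $z$, keeps only the $s$-th factor, conjugates it by $\Theta_z$ and forgets $z$. It maps $\rho^s_{ZE}$ to $\omega$. It maps $\pi_Z\otimes\rho_E$ to $\sigma$, because averaging over all $\Theta_z$ removes the off-diagonal entries. By data processing, it suffices to bound $Q_\alpha(\omega\|\sigma)$ and $Q_2^{(\alpha)}(\omega\|\sigma)$ from below.

The weight never exceeds $w$. By symmetry,
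\[
\omega_{00}\ge1-u,\qquad 0<\omega_{jj}\le\frac u{M-1}\quad(j\ne0).
\]
For $j\neq0$, the entry $\omega_{0j}$ receives contributions only from configurations of weight $w-1$ on the other factors. Thus
\[
\omega_{0j}=\frac14\cdot\frac{\binom{r-1}{w-1}(M-1)^{w-1}}{\sqrt{\binom r{w-1}\binom rw(M-1)^{2w-1}}}
=\frac1{4r}\sqrt{\frac{w(r-w+1)}{M-1}} .
\]
Since $u\le\frac12$, we get $\omega_{0j}^2\ge u/(32(M-1))$, and therefore
\begin{equation}\label{eq:J}
J:=\sum_{j\ne0}\omega_{0j}^2\,\sigma_{jj}^{-\beta}\ge\frac u{32}\Big(\frac{M-1}u\Big)^\beta\ge\frac1{64}\big(uM^{\alpha-1}\big)^{1/\alpha}.
\end{equation}

In $Q_2^{(\alpha)}(\omega\|\sigma)=\sum_{i,j}|\omega_{ij}|^2\sigma_{ii}^{\beta-1}\sigma_{jj}^{-\beta}$, the diagonal terms sum to $1$. Hence $Q_2^{(\alpha)}(\omega\|\sigma)\ge1+J$. For the sandwiched quantity, test the operator norm on the vector $\omega^{1/2}|0\rangle$:
\[
Q_\alpha(\omega\|\sigma)^{1/\alpha}\ge\norm{\omega^{1/2}\sigma^{-\beta}\omega^{1/2}}_\infty
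\ge\frac{\langle0|\omega\sigma^{-\beta}\omega|0\rangle}{\omega_{00}}\ge\omega_{00}+J\ge1-u+J .
\]
Finally $u=u^{1/\alpha}u^\beta\le u^{1/\alpha}/128$. Together with \eqref{eq:J}, this proves \eqref{eq:attack}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:high}(i)]
Suppose that $\cD_\alpha(\cF,\rho)\le\eps$ for all $k$-sources. Then $\cE_\alpha(\cF,\rho)\le\eta:=2^{\alpha-1}\eps$ for all of them. Every seed contributes a nonnegative amount to $\cE_\alpha$.

\emph{Step 1: a classical source.} Let $j=\min\{\Delta,m\}$. The $2^{m-j}$ most frequent values of $f_1$ have at least $2^{n-j}\ge2^k$ preimages. Let $X$ be uniform on these, with $E$ trivial. Then $Q_\alpha\ge2^{(\alpha-1)j}$ for the seed $s=1$, so
\begin{equation}\label{eq:step1}
S\ge c_\alpha\,2^{(\alpha-1)\min\{\Delta,m\}}/\eps .
\end{equation}
In particular $S\ge1/u_\alpha$ if $\eps_\alpha$ is small enough.

\emph{Step 2: one excitation.} We claim that
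\begin{equation}\label{eq:step2}
S\ge c_\alpha\,2^{(\alpha-1)\min\{\Delta/\alpha,\,m+L\}}/\eps .
\end{equation}
If $2^{\Delta-m-1}<1/u_\alpha$, then $\Delta\le m+C_\alpha$, and \eqref{eq:step2} follows from \eqref{eq:step1}. Otherwise apply Proposition~\ref{prop:attack} with $w=1$ and $r=\min\{S,2^{\Delta-m-1}\}$. Here $2\Lambda\le2rM\le2^\Delta$, so the state is a $k$-source, and
\[
\eta\ge\frac rS\cdot\frac1{128}\Big(\frac{M^{\alpha-1}}r\Big)^{1/\alpha}=\frac{(rM)^\beta}{128\,S}.
\]
If $r=S$, this gives $S\ge c_\alpha M^{\alpha-1}\eps^{-\alpha}$. If $r=2^{\Delta-m-1}$, it gives $S\ge c_\alpha2^{\beta\Delta}/\eps$. Both imply \eqref{eq:step2}.

\emph{Step 3: many excitations.} Put $G=M^{\alpha-1}\eps^{-\alpha}$ and $\lambda=\log(2eMG)$, so that $\alpha(m+L)\le\lambda\le(\alpha+2)(m+L)$. If $\Delta\le4\lambda$, then $\log\Delta\le\log(m+L)+C_\alpha$, and \eqref{eq:step1} and \eqref{eq:step2} prove the theorem.

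Assume $\Delta>4\lambda$. Then $\mu=m+L$ and $w_0:=\lfloor(\Delta-1)/\lambda\rfloor\ge\Delta/(2\lambda)$. It suffices to show $S\ge c_\alpha w_0G$, so we may assume $S<w_0G$. Take $r=S$ and $w=\min\{w_0,\lfloor u_\alpha S\rfloor\}\ge1$. The function $w\mapsto(a/w)^w$ increases for $w\le a/e$. Hence
\[
\Lambda\le\Big(\frac{2ew_0GM}w\Big)^w\le(2eGM)^{w_0}\le2^{\Delta-1}.
\]
Proposition~\ref{prop:attack} again provides a $k$-source, and $128\,\eta\ge(wM^{\alpha-1}/S)^{1/\alpha}$. If $w=\lfloor u_\alpha S\rfloor$, then $w/S\ge u_\alpha/2$, which is impossible for small $\eps_\alpha$. So $w=w_0$ and $S\ge c_\alpha w_0G$.
\end{proof}

\begin{remark}
The converse survives if $\rho_E$ in the ideal state is replaced by any state on $E$ that does not depend on the seed. The diagonal state $\sigma$ in the proof then depends on $s$. However, the average of $\sigma_{jj}$ over $s\le r$ and $j\ne0$ is still at most $u/(M-1)$. By convexity, \eqref{eq:J} and \eqref{eq:attack} hold on average over $s\le r$, which is all that was used.
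\end{remark}

\subsection{Achievability}

Let $U$ be uniform on $\{0,1\}^n$. We call $\cF$ \emph{$t$-wise independent across seeds} if any $t$ or fewer of the variables $f_1(U),\dots,f_S(U)$ are independent and uniform.

\begin{proposition}\label{prop:twise}
Let $\alpha>1$, let $t\ge2$ be even, and let $\cF$ be $t$-wise independent across seeds. Put $\tau=t\,4^{\Delta/t}$ and $K=\min\{M,2^\Delta\}$. For every $k$-source,
\begin{equation}\label{eq:twise}
\cE_\alpha(\cF,\rho)\le C_\alpha\left[\frac{\tau K^{\alpha-1}}S+\Big(\frac\tau S\Big)^{1/\alpha}\min\Big\{M,\frac{2^\Delta}S\Big\}^{\beta}\right].
\end{equation}
For classical sources the second term may be omitted.
\end{proposition}

\begin{proof}
Let $\sigma=\pi_Z\otimes\rho_E$, $\hel_s=\hel(\rho^s_{ZE},\sigma)$ and $\chi_s=\chi(\rho^s_{ZE}\|\sigma)$. We have $\rho^s_z\le\rho_E$. Each $z$ has $2^{n-m}$ preimages, so also $\rho^s_z\le2^{\Delta-m}\rho_E$. Thus $\rho^s_{ZE}\le K\sigma$. By Theorem~\ref{thm:pinsker} and H\"older's inequality over $s$, it suffices to prove
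\begin{equation}\label{eq:two}
\E_s\chi_s\le\min\{M,2^\Delta/S\},\qquad\sum_s\hel_s\le128\,\tau .
\end{equation}

\noindent\textbf{\emph{The $\chi^2$ bound:}} By \eqref{eq:dom}, $\chi_s\le M$. Consider the function $\Phi(x)=\rho_E^{-1/2}(2^n\rho_x-\rho_E)$, with values in the Hilbert--Schmidt space. We have $\E\Phi(U)=0$, and $\E\norm{\Phi(U)}_2^2\le2^\Delta$ by \eqref{eq:dom}. Moreover,
\[
\chi_s=\frac1M\sum_z\norm{\rho_E^{-1/2}(M\rho_z^s-\rho_E)}_2^2=\E\norm{\E[\Phi(U)\mid f_s(U)]}_2^2 .
\]
Centered functions of $f_s(U)$ and of $f_{s'}(U)$ are orthogonal for $s\ne s'$. Bessel's inequality gives $\sum_s\chi_s\le2^\Delta$.

\noindent\textbf{\emph{The Hellinger bound:}} Apply Lemma~\ref{lem:test} to $\rho^s_{ZE}$ and $\sigma$. The resulting observable has the form $O_s=\sum_z|z\rangle\langle z|\otimes O_s(z)$. Put
\[
g_s=\Tr O_s(\rho^s_{ZE}-\sigma),\qquad B_s(z)=O_s(z)-\frac1M\sum_{z'}O_s(z'),\qquad V_s=\frac1M\sum_zB_s(z)^2 .
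\]
Then $\norm{B_s(z)}_\infty\le2$ and $V_s\le\frac1M\sum_zO_s(z)^2$. Consequently
\[
\hel_s\le2g_s,\qquad\Tr\rho_EV_s\le g_s,\qquad g_s=\sum_x\Tr\rho_xB_s(f_s(x)).
\]
Let $g=\sum_sg_s$ and $V=\sum_sV_s$. Only the expectation of $V$ is under control, so we normalize by an operator. Put
\[
\lambda=16\tau,\qquad W=\lambda\id+\tfrac14V,\qquad Y_s(x)=W^{-1/2}B_s(f_s(x))W^{-1/2},\qquad Y=\sum_sY_s .
\]
Then $\E Y_s(U)=0$ and $\norm{Y_s}_\infty\le2/\lambda$. Since $W^{-1}\le\id/\lambda$,
\[
\sum_s\E Y_s(U)^2\le\frac1\lambda W^{-1/2}VW^{-1/2}\le\frac4\lambda\id .
\]
Each term in the expansion of $Y(U)^t$ involves at most $t$ seeds. Its expectation is therefore the same as for fully independent summands, and Lemma~\ref{lem:moment} gives
\[
\norm{\E Y(U)^t}_\infty\le\Big(\sqrt{\frac{8t}\lambda}+\frac t\lambda\Big)^t\le\Big(\frac1{\sqrt2}+\frac1{16}\Big)^t2^{-\Delta}\le2^{-\Delta}.
\]
Now use $Y\le\id+Y^t$, followed by $Y^t\ge0$ and $\rho_x\le2^{\Delta-n}\rho_E$:
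\begin{align*}
g=\sum_x\Tr\rho_xW^{1/2}Y(x)W^{1/2}
&\le\Tr\rho_EW+2^\Delta\Tr\rho_EW^{1/2}\,\E[Y(U)^t]\,W^{1/2}\\
&\le2\Tr\rho_EW\le2\lambda+\frac g2 .
\end{align*}
Hence $g\le4\lambda$ and $\sum_s\hel_s\le8\lambda=128\tau$. This proves \eqref{eq:two}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:high}(ii)]
Suppose that $A\ge1$ and
\begin{equation}\label{eq:enough}
S\ge A\,\tau\,2^{(\alpha-1)\mu}/\eps .
\end{equation}
The first term in the brackets of \eqref{eq:twise} is then at most $\eps/A$. If $\mu\ge\Delta/\alpha$, the second is at most $\tau2^{\beta\Delta}/S\le\eps/A$. Otherwise $\mu\ge m+L$, and it is at most $(\tau M^{\alpha-1}/S)^{1/\alpha}\le\eps/A^{1/\alpha}$. Fix $A$, depending only on $\alpha$, so that \eqref{eq:enough} implies $\cD_\alpha\le\eps$.

Put $b=\lceil2(\ell_\alpha+m+\log A+3)\rceil$, so that $b\le C_\alpha(m+L+\log\Delta)$. By the hypothesis on $n$, we may assume $n\ge\max\{2b,8\Delta\}$. Let
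\[
t=\min\big\{2\Delta,\ 2\lfloor n/(2b)\rfloor\big\},\qquad d=\Big\lceil\ell_\alpha+\log A+2+\frac{4\Delta b}n\Big\rceil .
\]
Then $tb\le n$ and $\max\{d,m\}\le b$. Also $\log\tau\le\log\Delta+2+4\Delta b/n$, so $S=2^d$ satisfies \eqref{eq:enough}.

Read the first $tb$ bits of $x$ as the coefficients of a polynomial $p_x$ of degree less than $t$ over $\mathbb F_{2^b}$. Identify the seeds with distinct elements of this field, and let $f_s(x)$ be the first $m$ bits of $p_x(s)$. By polynomial interpolation, the family is $t$-wise independent across seeds. Proposition~\ref{prop:twise} completes the proof.
\end{proof}

\subsection{Comparison with classical side information}

The following bounds serve only as a benchmark, and we claim no novelty for them.

\begin{proposition}\label{prop:classical}
Let $\alpha>1$ and $0<\eps\le\eps_\alpha$. Then $d^{\rm cl}_\alpha\ge L+(\alpha-1)\min\{\Delta,m\}-C_\alpha$. Theorem~\ref{thm:high}(ii) holds for $d_\alpha^{\rm cl}$ with $\mu$ replaced by $\min\{\Delta,m\}$. Moreover, if $k\ge\alpha m+L+C_\alpha$, then
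\[
d^{\rm cl}_\alpha(n,k,m,\eps)\le\log\Delta+(\alpha-1)m+L+C_\alpha .
\]
\end{proposition}

\begin{proof}
The lower bound is \eqref{eq:step1}, which used a classical source. For the second statement, repeat the preceding proof without the second term of \eqref{eq:twise}. For the third, condition on the value of $E$, which leaves a distribution of min-entropy at least $k$. For a distribution $P$ of the key, Theorem~\ref{thm:pinsker} gives
\[
Q_\alpha(P\|\pi_Z)-1\le C_\alpha M^{\alpha-1}\hel(P,\pi_Z)\le C_\alpha M^{\alpha-1}D(P\|\pi_Z),
\]
where $D$ is the relative entropy. Apply Lemma~\ref{lem:KL} with $\eta=c_\alpha\eps M^{1-\alpha}$.
\end{proof}

\section{Optimal Seed Length at Every Entropy Rate}\label{sec:any}

In this section we take $\alpha\ge2$ and $\Delta\ge\alpha(m+L)$, and we drop the assumption that $\Delta$ is small compared with $n$.

\subsection{Problem Statement and Main Results}

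Besides $d_\alpha$, we consider the seed length $d_2^{(\alpha)}(n,k,m,\eps)$ defined by the criterion
\[
\log\E_s\,Q_2^{(\alpha)}(\rho^s_{ZE}\|\pi_Z\otimes\rho_E)\le\eps .
\]
For classical sources this criterion does not depend on $\alpha$.

\begin{theorem}\label{thm:any}
For every $\alpha\ge2$ there are constants $\eps_\alpha>0$ and $C_\alpha$ with the following property. Let $0<\eps\le\eps_\alpha$ and $\Delta\ge\alpha(m+L)$, so that $\ell_\alpha=\log\Delta+(\alpha-1)m+\alpha L$.
\begin{enumerate}
\item[(i)] If $k\ge(\alpha-1)m+L+C_\alpha$, then
\[
\ell_\alpha-\log(m+L)-C_\alpha\le d_\alpha(n,k,m,\eps)\le\ell_\alpha+(\alpha-2)(m-L)_++C_\alpha .
\]
\item[(ii)] If $k\ge m+L+C_\alpha$, then
\[
\ell_\alpha-\log(m+L)-C_\alpha\le d_2^{(\alpha)}(n,k,m,\eps)\le\ell_\alpha+C_\alpha .
\]
\end{enumerate}
The families giving the upper bounds work for all C-Q states with $H_2^{(\alpha)}(X|E)\ge k$, and in particular for those with $H_\alpha(X|E)\ge k$.
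\end{theorem}

To state the asymptotic form, fix an entropy rate $\kappa\in(0,1)$, a key rate $R>0$ and a seed rate $\Sigma>0$. Let $k=\lfloor n\kappa\rfloor$, $m=\lfloor nR\rfloor$ and $d=\lfloor n\Sigma\rfloor$. The worst-case reliability function is
\[
E^{(\alpha)}(\kappa,R,\Sigma):=\lim_{n\to\infty}-\frac1n\log\ \min_{\cF}\ \sup_{\rho}\ \cD_\alpha(\cF,\rho),
\]
where $\cF$ has seed length $d$ and $\rho$ ranges over all $k$-sources. Define $E^{(\alpha)}_{\rm cl}$ by restricting to classical sources.

\begin{corollary}\label{cor:rate}
Let $\alpha\ge2$ and $(2\alpha-1)R<\Sigma<\min\{\kappa,1-\kappa\}-R$. Then both limits exist, and
\[
E^{(\alpha)}(\kappa,R,\Sigma)=\frac{\Sigma-(\alpha-1)R}\alpha=\frac1\alpha\,E^{(\alpha)}_{\rm cl}(\kappa,R,\Sigma).
\]
\end{corollary}

\subsection{A leftover hash lemma for almost universal families}

Call $\cF$ \emph{$\delta$-balanced} if
\[
\big|M\Pr\nolimits_s[f_s(x)=f_s(y)]-1\big|\le\delta\qquad\text{for all }x\ne y.
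\]
This is a two-sided form of almost universality. To handle the cross terms \eqref{eq:cross}, we continue them analytically to a line on which they are nonnegative.

\begin{theorem}\label{thm:lhl}
Let $\alpha\ge2$, let $\cF$ be $\delta$-balanced, and let $\rho_{XE}$ be any C-Q state. Then
\begin{equation}\label{eq:lhl-mixed}
\Big|\E_s\,Q_2^{(\alpha)}(\rho^s_{ZE}\|\pi_Z\otimes\rho_E)-1-(M-1)2^{-H_2^{(\alpha)}(X|E)}\Big|\le\delta^{2/\alpha}(2M)^{1-2/\alpha}
\end{equation}
and
\begin{equation}\label{eq:lhl-sand}
\cE_\alpha(\cF,\rho)\le C_\alpha\Big[M2^{-H_2^{(\alpha)}(X|E)}+M^{\alpha-1}2^{-H_2(X|E)}+\delta^{2/\alpha}M^{1-2/\alpha}+\delta M^{\alpha-2}\Big].
\end{equation}
\end{theorem}

\begin{proof}
For complex $\zeta$ put $G_\zeta(A,B)=\Tr A\rho_E^{-\zeta}B\rho_E^{\zeta-1}$, and define
\begin{equation}\label{eq:Psi1}
\Psi(\zeta):=M\,\E_s\sum_zG_\zeta(\rho^s_z,\rho^s_z)-1-(M-1)\sum_xG_\zeta(\rho_x,\rho_x).
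\end{equation}
This function is entire and bounded on vertical strips. The left side of \eqref{eq:lhl-mixed} is $|\Psi(\beta)|$. Since $\sum_{x,y}G_\zeta(\rho_x,\rho_y)=1$, we also have
\begin{equation}\label{eq:Psi2}
\Psi(\zeta)=\sum_{x\ne y}\big(M\Pr\nolimits_s[f_s(x)=f_s(y)]-1\big)\,G_\zeta(\rho_x,\rho_y).
\end{equation}

If $\operatorname{Re}\zeta=\frac12$, then $\rho_E^{\zeta-1}$ is the adjoint of $\rho_E^{-\zeta}$. The numbers $G_\zeta(\rho_x,\rho_y)$ are then nonnegative and sum to one, so \eqref{eq:Psi2} gives $|\Psi(\zeta)|\le\delta$.

If $\operatorname{Re}\zeta=1$ and $0\le A\le\rho_E$, expanding in an eigenbasis of $\rho_E$ and using \eqref{eq:dom} gives
\[
|G_\zeta(A,A)|\le\Tr A\rho_E^{-1}A\le\Tr A .
\]
Hence \eqref{eq:Psi1} gives $|\Psi(\zeta)|\le M+1+(M-1)=2M$. Since $\beta=\frac2\alpha\cdot\frac12+(1-\frac2\alpha)\cdot1$, the three-lines theorem proves \eqref{eq:lhl-mixed}.

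For \eqref{eq:lhl-sand}, fix $s$ and write $\rho=\rho^s_{ZE}$ and $\sigma=\pi_Z\otimes\rho_E$. Apply Lemma~\ref{lem:LQZ} with $A=\sigma^{-\beta/2}\rho\,\sigma^{-\beta/2}$ and $B=\sigma^{1/\alpha}$. The linear term vanishes, and we obtain
\[
Q_\alpha(\rho\|\sigma)-1\le C_\alpha\Big[Q_2^{(\alpha)}(\rho\|\sigma)-1+\norm{\sigma^{-\beta/2}(\rho-\sigma)\sigma^{-\beta/2}}_\alpha^\alpha\Big].
\]
Consider $F(\zeta)=\sigma^{-(1+\zeta)/4}(\rho-\sigma)\sigma^{-(1+\zeta)/4}$. On $\operatorname{Re}\zeta=0$ we have $\norm{F(\zeta)}_2^2=Q_2(\rho\|\sigma)-1$. On $\operatorname{Re}\zeta=1$ we have $\norm{F(\zeta)}_\infty\le M$, because $0\le\rho\le M\sigma$. Lemma~\ref{lem:interp} with $\theta=1-2/\alpha$ yields
\[
\norm{\sigma^{-\beta/2}(\rho-\sigma)\sigma^{-\beta/2}}_\alpha^\alpha\le M^{\alpha-2}\big(Q_2(\rho\|\sigma)-1\big).
\]
Average over $s$, and apply \eqref{eq:lhl-mixed} once with the order $\alpha$ and once with the order $2$.
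\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
\textbf{\emph{Upper bounds:}} Let $k'\le k$ be the least integer that satisfies the hypothesis on $k$. Keep only the first $n'=\Delta+k'$ bits $X'$ of the source, and note that $n'\le C_\alpha\Delta$. We have $n-H_2^{(\alpha)}(X|E)=D_2^{(\alpha)}(\rho_{XE}\|\pi_X\otimes\rho_E)$. Data processing and \eqref{eq:order} therefore give
\[
H_2(X'|E)\ge H_2^{(\alpha)}(X'|E)\ge k'.
\]

Let $\delta\le1$, and choose $S\ge6n'M/\delta^2$ functions independently and uniformly at random. By the Chernoff bound, a given pair $x\ne y$ violates the balance condition with probability at most $2e^{-\delta^2S/(3M)}\le2e^{-2n'}$. There are fewer than $4^{n'}/2$ pairs. So there is a $\delta$-balanced family with
\[
d\le\log\Delta+\log(M/\delta^2)+C_\alpha .
\]
For (ii), take $\delta=c_\alpha\eps^{\alpha/2}M^{1-\alpha/2}$ in \eqref{eq:lhl-mixed}. Then $\log(M/\delta^2)=(\alpha-1)m+\alpha L+O_\alpha(1)$. For (i), take
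\[
\delta=c_\alpha\min\big\{\eps^{\alpha/2}M^{1-\alpha/2},\ \eps M^{2-\alpha}\big\}
\]
in \eqref{eq:lhl-sand}. This increases $\log(M/\delta^2)$ by $(\alpha-2)(m-L)_+$. In both cases the hypothesis on $k$ makes the entropy terms a small enough multiple of $\eps$.

\noindent\textbf{\emph{Lower bounds:}} For (i), use Theorem~\ref{thm:high}(i). For (ii), the source in Step~1 of its proof has $Q_2^{(\alpha)}\ge2$ for one seed. So again $S\ge1/u_\alpha$ when $\eps_\alpha$ is small. The assumption $\Delta\ge\alpha(m+L)$ then also ensures $2^{\Delta-m-1}\ge1/u_\alpha$. Since Proposition~\ref{prop:attack} holds for $Q_2^{(\alpha)}$, Steps~2 and~3 apply unchanged, with $\mu=m+L$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
Repeating each function equally often lengthens the seed without changing the error. So error $2^{-nE}$ is attainable exactly when $d_\alpha(n,k,m,2^{-nE})\le\lfloor n\Sigma\rfloor$.

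Put $E_*=(\Sigma-(\alpha-1)R)/\alpha$. The hypotheses give
\[
E_*>R,\qquad\alpha(R+E_*)<1-\kappa,\qquad(\alpha-1)R+E_*<\kappa .
\]
For all $E$ near $E_*$, Theorem~\ref{thm:any}(i) therefore gives $d_\alpha(n,k,m,2^{-nE})=n((\alpha-1)R+\alpha E)+O(\log n)$. This proves the first equality.

The hypotheses also give $R<1-\kappa$ and $\alpha R+\alpha E_*<\kappa$. For all $E$ near $\alpha E_*$, Proposition~\ref{prop:classical} gives $d^{\rm cl}_\alpha(n,k,m,2^{-nE})=n((\alpha-1)R+E)+O(\log n)$. This proves the second.
\end{proof}

\begin{remark}
As $\alpha\to\infty$, $D_2^{(\alpha)}$ tends to the Petz divergence of order two. For this criterion the gap is larger. Take $w=1$, $r=S\ge2$ and $\beta=1$ in the computation of \eqref{eq:J}. If $\Delta\ge d+m+1$, we obtain a $k$-source on which every member of the family has Petz divergence at least $\log(33/32)$. A smaller error thus requires $d\ge\Delta-m$. Against classical side information, $\log\Delta+m+L+O(1)$ bits suffice once $k\ge2m+L+O(1)$, by Proposition~\ref{prop:classical}.
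\end{remark}

\section{Conclusion and Discussion}\label{sec:dis}

Under the sandwiched R\'enyi criterion, quantum side information changes the optimal seed length at leading order. When the entropy deficiency is at least $\alpha(m+L)$, every hash family pays $\alpha$ bits of seed for each halving of the error. The lower bound comes from the off-diagonal terms of the mixed-order divergence, and we have matched it in the ranges of Theorems~\ref{thm:high} and~\ref{thm:any}.

The following problems remain open.
\begin{enumerate}
\item When $\Delta$ is a constant fraction of $n$, our bounds on $d_\alpha$ do not match in general in three cases: $1<\alpha<2$; $\alpha>2$ with $m>L$; and $\Delta<\alpha(m+L)$. Is $\ell_\alpha$ still the answer there?

\item For $\alpha>2$, Theorem~\ref{thm:any}(i) uses $(\alpha-2)m$ more bits of entropy than random binning does. We do not know whether the shortest seed and the smallest entropy loss can be had together for long keys.

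\item Our bounds differ by $\log(m+L)$. For $\alpha=2$ and $m=1$, a $\delta$-balanced family is a binary code whose relative distances are all within $\delta/2$ of one half. The gap is then the familiar factor $\log(1/\delta)$ between random codes and the linear programming bound; see \cite{AGHP}.

\item Our converse gives no separation in trace distance. Nor does it cover the R\'enyi criterion in which the reference state on $E$ is optimized separately for each seed. It would be interesting to find the optimal seed length for the latter.
\end{enumerate}

\appendix
\section{Auxiliary Lemmas}

We state here the known results used in the proofs.

\begin{lemma}[Complex interpolation; see \cite{Beigi}]\label{lem:interp}
Let $F$ be a bounded continuous matrix-valued function on the strip $0\le\operatorname{Re}z\le1$, analytic in its interior. Let $1\le p_0,p_1\le\infty$, $0\le\theta\le1$ and $\frac1p=\frac{1-\theta}{p_0}+\frac\theta{p_1}$. Then
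\[
\norm{F(\theta)}_p\le\sup_{y\in\mathbb R}\norm{F(iy)}_{p_0}^{1-\theta}\ \sup_{y\in\mathbb R}\norm{F(1+iy)}_{p_1}^{\theta}.
\]
\end{lemma}

\begin{lemma}[Hein\"avaara \cite{Hein}]\label{lem:hein}
Let $A$ and $B$ be self-adjoint matrices of the same size, and let $1\le q<\infty$. There are a positive measure $\nu$ and real functions $u,v\in L_q(\nu)$ such that
\[
\Tr|xA+yB|^q=\int|xu+yv|^q\,d\nu\qquad\text{for all }x,y\in\mathbb R .
\]
\end{lemma}

\begin{lemma}[{Li, Qiu and Zhang \cite[Lemma~8]{LQZ}}]\label{lem:LQZ}
Let $\alpha\ge2$, $A,B\ge0$ and $H=A-B$. Then
\[
\Tr A^\alpha-\Tr B^\alpha-\alpha\Tr B^{\alpha-1}H\le C_\alpha\big(\Tr HB^{\alpha-2}H+\Tr|H|^\alpha\big).
\]
For $\alpha=2$ the left side equals $\Tr H^2$.
\end{lemma}

\begin{lemma}[Agrawal \cite{Agrawal}]\label{lem:KL}
There is an absolute constant $C$ with the following property. If $0<\eta<1$ and $m+\log(1/\eta)+C\le k\le n$, then some hash family with $d\le\log(n-k+1)+\log(1/\eta)+C$ satisfies $\E_sD(P_{f_s(X)}\|\pi_Z)\le\eta$ for every random variable $X$ on $\{0,1\}^n$ of min-entropy at least $k$.
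\end{lemma}

\end{document}
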